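# A Uniqueness Theorem for Probabilistic Exponential Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Runge–Kutta and multistep methods commute with linear maps of the state. We determine which priors give a probabilistic ODE solver this property. We consider solvers that condition exactly on linear problems $\dot y=Ly+g$, as the extended Kalman ODE filter does, with any non-degenerate Gaussian prior that depends continuously on $L$ and does not depend on the grid. The posterior mean commutes with linear maps if and only if the prior has an explicit exponential form. Among time-invariant Gauss–Markov priors that reduce to the integrated Wiener process at $L=0$, only the integrated Ornstein–Uhlenbeck process has this form. For priors that respect rotations and decoupled systems, every other choice makes the solution depend on the units of the variables. Its worst-case maximum-norm error then grows at least like the square root of the dimension, on arbitrarily fine grids and without any stiffness. Conversely, on uniform grids the $q$-times integrated Ornstein–Uhlenbeck solver has order $q+1$ in every norm, with no explicit dependence on dimension or stiffness, if the non-linearity is Lipschitz and smooth along the solution.

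## 1 Introduction

A probabilistic solver for an ordinary differential equation (ODE) conditions a prior on the equation at finitely many times [16, 17]. Many priors give convergent methods [11, 18], so convergence says little about which one to use. In practice the integrated Wiener process (IWP) is the default.

Bosch, Hennig and Tronarp [4] showed that another choice can pay off. For $\dot y=Ly+N(y,t)$ they took an integrated Ornstein–Uhlenbeck process (IOUP), used earlier in [13], and set its rate to $L$. The resulting *probabilistic exponential integrator* is L-stable. This raises the question of whether the IOUP is one useful prior among many, or whether the equation dictates it.

We show that a basic property of classic integrators dictates it: *equivariance* under linear maps. Equivariance makes a numerical solution independent of units and preserves linear invariants. It also ensures that a closed subsystem is unaffected by the variables it drives [2]. McLachlan et al. [14] proved that its affine version characterizes B-series methods. Gaussian conditioning has no such property in general, because it involves $L^\top$ as well as $L$. Requiring the transpose to drop out of the mean turns out to determine almost completely how the prior depends on $L$.

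The sufficiency part of this result rests on known ideas. Priors placed on the forcing term appear in latent force models [1] and in numerical homogenization [15], and a separable output covariance is known to cancel from noise-free predictions [19]. Our contribution is necessity, together with a lower bound for the remaining priors. In related work, Wang et al. [20] use the Lie symmetries of an individual ODE to construct a Bayesian solver, and Bosch et al. [5] impose conservation laws as additional data. Fischer et al. [7] study how the diffusion scale directs information between a state and a latent force. Bosch [3] scales exact-Jacobian updates to high dimensions. To our knowledge, no classification of priors by equivariance was known.

**Contributions.** We work with the grid-independent Gaussian priors of Definition 1 and with exact conditioning. Theorem 1 identifies all such priors with an equivariant mean, without assuming a Markov property. For isotropic priors, Theorem 2 shows that the same priors are singled out by unit invariance, by the absence of feedback, and by dimension-free error bounds. Theorem 4 specializes the classification to Gauss–Markov priors and obtains the IOUP. Theorem 5 complements these results with an error bound for semi-linear problems, and Section 4 shows that the usual priors fail in the first step.

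## 2 Numerical ODE solutions as Gaussian conditioning

Our negative results use only the test problems

$$\dot y(t)=Ly(t)+g(t),\qquad y(0)=0,\qquad t\in[0,T],\tag{1}$$

with $L\in\mathbb R^{d\times d}$ and a smooth $g$ that vanishes near $0$. All initial derivatives of the solution are zero, so the usual exact initialization gives a centered prior.

### 2.1 Prior and information

A *family of priors* assigns to every real square matrix $L$, of every size, a centered Gaussian process $y$ on $[0,T]$. The process is continuously differentiable in mean square, satisfies $y(0)=0$, and does not depend on the grid. Its residual and residual covariance are

$$z=\dot y-Ly,\qquad K_L(s,t)=\mathbb E\,[z(s)z(t)^\top].$$

Since $y(t)=\int_0^te^{(t-s)L}z(s)\,ds$, the kernel $K_L$ determines the prior. We write $k=K_0$ for the kernel of the scalar problem with $L=0$.

A *grid* is a finite non-empty set $\mathbb T=\{t_1,\dots,t_n\}\subset(0,T]$. Its width is the largest gap in $\mathbb T\cup\{0,T\}$. The solver conditions on $z(t_i)=g(t_i)$, so its mean has the form

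$$\hat y(T)=\sum_{i=1}^nW_i(L;\mathbb T)\,g(t_i).\tag{2}$$

This is a filtering mean if $T\in\mathbb T$, and a predicted mean otherwise. On (1), it is computed by the extended Kalman filter with exact Jacobian (EK1), by its iterated variants, and by the filter that uses $L$ as its Jacobian (EKL) [4, 17, 18]. Calibrating a global scalar diffusion does not change it.

**Definition 1 (Admissible family).** A family of priors is *admissible* if:

- **(A1)** $K_L(s,t)$ is continuous in $(L,s,t)$, and $[K_L(t_i,t_j)]_{i,j}$ is positive definite on every grid.
- **(A2)** There are arbitrarily fine grids on which none of the scalar weights $W_i(0;\mathbb T)$ vanishes.

By (A1), the weights are unique and continuous in $L$.

*Remark 1 (Convergent solvers satisfy (A2)).* Suppose that along some sequence of grids the solver converges for every scalar problem (1) with $L=0$. Delete the nodes of weight zero. By the tower property the other weights do not change. If the widths of the reduced grids did not tend to zero, infinitely many of them would miss a fixed open interval. A positive bump $g$ in that interval would then contradict convergence.

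**Definition 2 (Isotropic family).** A family is *isotropic* if:

- for orthogonal $O$, the prior for $OLO^\top$ is the image under $O$ of the prior for $L$;
- the prior for $L\oplus L'$ is the product of the priors for $L$ and $L'$.

IWP, Matérn and IOUP priors with scalar diffusion are isotropic. For isotropic families, Gaussianity is automatic. Rotations that mix the two copies in $L\oplus L$ preserve that matrix. Two independent copies of any linear functional of $y$ therefore have a rotation-invariant joint law, and so are centered Gaussian [10].

### 2.2 Four properties of classic integrators

Fix a grid. We call the solver

- *equivariant* if $SL=L'S$ implies $SW_i(L)=W_i(L')S$, for every possibly rectangular matrix $S$;
- *unit invariant* if $W_i(DLD^{-1})=DW_i(L)D^{-1}$ for every positive diagonal $D$;
- *feedback-free* if $W_i(L)$ is block lower triangular whenever $L$ is.

The third property says that forcing a driven subsystem does not change the numerical solution of its driver.

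The fourth property is an error bound that does not depend on the dimension. Fix any $r\in\mathbb N$ and define

$$\mathcal E_d(\rho,\mathbb T)=\sup\|\hat y(T)-y(T)\|_\infty .$$

The supremum is over all $d$-dimensional problems (1) with $\|L\|_\infty\le\rho$ and $\|g^{(j)}(t)\|_\infty\le1$ for all $t$ and $0\le j\le r$. Here $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. For a consistent Runge–Kutta method, $\sup_d\mathcal E_d$ tends to zero with the grid width.

## 3 Uniqueness of probabilistic exponential integrators

### 3.1 Priors of exponential type

**Definition 3.** A family is of *exponential type* if

$$K_L(s,t)=k(s,t)\;m(s,L)\,\Gamma_L\,m(t,L)^\top,\qquad s,t\in(0,T],\tag{3}$$

for positive definite matrices $\Gamma_L$ and a single continuous function $m:(0,T]\times\mathbb C\to\mathbb C\setminus\{0\}$. The function $m(t,\lambda)$ is entire in $\lambda$, real for real $\lambda$, and normalized by $m(t,0)=m(T,\lambda)=1$.

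Define the cardinal functions $\ell_i$ of $k$ by $\mathbb E[z(s)\mid z(\mathbb T)]=\sum_i\ell_i(s)z(t_i)$ in the scalar problem with $L=0$. Under (3), the process $m(t,L)^{-1}z(t)$ has covariance $k\,\Gamma_L$, and $\Gamma_L$ cancels on conditioning. Hence

$$W_i(L;\mathbb T)=\int_0^Te^{(T-s)L}\,\ell_i(s)\,m(s,L)\,m(t_i,L)^{-1}\,ds.\tag{4}$$

For $m=1$ this is exponential quadrature [9]: the forcing is interpolated independently of $L$, and the resulting equation is solved exactly. For $m=e^{(t-T)\lambda}$ it is Lawson's integrating factor construction [12].

**Theorem 1 (Classification).** *An admissible family gives an equivariant solver on every grid if and only if it is of exponential type.*

The proof is in Appendix A. Equivariance makes the weights holomorphic in the eigenvalues of $L$. Comparing grids that differ in one node transfers this property to the regression coefficients of the prior. Products of these coefficients around a cycle are bounded by one, as correlations are, so Liouville's theorem makes them constant.

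*Remark 2 (The remaining freedom).* Let $[\lambda]$ be the real $2\times2$ matrix of multiplication by $\lambda\in\mathbb C$. Taking traces in (3) gives

$$\left|\frac{m(s,\lambda)}{m(t,\lambda)}\right|^2=\frac{k(t,t)}{k(s,s)}\cdot\frac{\operatorname{tr}K_{[\lambda]}(s,s)}{\operatorname{tr}K_{[\lambda]}(t,t)}.\tag{5}$$

If these variance ratios grow at most exponentially in $|\lambda|$, Hadamard's factorization theorem gives $m(t,\lambda)=e^{\theta(t)\lambda}$ with real $\theta$. If they grow at most polynomially, then $m=1$.

### 3.2 A dimension barrier for other priors

For isotropic priors, losing equivariance has a quantitative cost.

**Theorem 2 (Dichotomy).** *For an admissible isotropic family, the following are equivalent.*

- *(a) The family is of exponential type.*
- *(b) The solver is unit invariant on every grid.*
- *(c) The solver is feedback-free on every grid.*
- *(d) $\sup_d\mathcal E_d(\rho,\mathbb T)<\infty$ for every $\rho$ and every grid.*

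*If they fail, there are $\rho>0$ and a sequence of grids with widths tending to zero such that, on each of these grids,*

$$\mathcal E_d(\rho,\mathbb T)\ge c_{\mathbb T}\sqrt d\qquad\text{for some }c_{\mathbb T}>0\text{ and all large }d.$$

The proof is in Appendix B. The lower bound is attained by one subsystem that weakly drives many identical ones. The error appears in the driver, whose exact solution is zero. Since $\rho$ is fixed, stiffness plays no role.

**Corollary 3 (The prior must depend on the equation).** *Suppose that an admissible family assigns the same prior on $y$ to all matrices of a given size. Then it is not of exponential type. If it is isotropic, it obeys the lower bound of Theorem 2.*

This is also proved in Appendix B.

### 3.3 Uniqueness of the integrated Ornstein–Uhlenbeck process

Fix $q\ge1$. ODE filters use priors of the form

$$dy^{(q)}=\sum_{j=0}^qA_j(L)\,y^{(j)}\,dt+B(L)\,d\xi,\qquad y(0)=\dots=y^{(q)}(0)=0,\tag{6}$$

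where $\xi$ is a standard Wiener process in $\mathbb R^d$. We allow arbitrary continuous $d\times d$ coefficients $A_j(L)$ and $B(L)$, with $B(L)$ invertible. In particular, they may involve $L^\top$. Put

$$p_L(\zeta)=\zeta^{q+1}I-\sum_{j=0}^qA_j(L)\zeta^j .$$

The IWP has $p_L=\zeta^{q+1}I$, and the IOUP has $p_L=\zeta^q(\zeta I-L)$.

**Theorem 4 (Gauss–Markov priors).** *Every family (6) is admissible. It is of exponential type if and only if*

$$p_L(\zeta)=\pi(\zeta)\,(\zeta I-L)\tag{7}$$

*for a scalar polynomial $\pi$ that does not depend on $L$. In that case, for $r\ge q$, $\sup_d\mathcal E_d(\rho,\mathbb T)$ tends to zero with the grid width.*

*In particular, if the scalar prior at $L=0$ is the IWP, then the family is of exponential type exactly when it is the IOUP with rate $L$, with some dispersion $B(L)$.*

The proof is in Appendix C. Together with Theorem 2, this says that an isotropic prior (6) converges uniformly in the dimension, for every $\rho$ and with $r\ge q$, exactly when (7) holds.

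### 3.4 Convergence in every norm

The method singled out above also has a dimension-free error bound on non-linear problems. Consider

$$\dot y=Ly+N(y,t),\qquad y(0)=y_0.$$

We use the solver of [4] with the $q$-times integrated IOUP, exact transition matrices, exact initial derivatives and the EKL update. The grid is $t_n=nh$, with $T/h\in\mathbb N$.

**Theorem 5 (Convergence).** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. Assume that $\|e^{tL}\|\le\Theta$ on $[0,T]$, that $N(\cdot,t)$ is $\Lambda$-Lipschitz, and that $\nu(t)=N(y(t),t)$ is of class $C^{q+1}$. Then the errors of the predicted, filtering and smoothing means of $y$ are at most*

$$C_q\,\Theta\,e^{C_q\Theta\Lambda T}\Big(\max_{[0,T]}\|\nu^{(q)}\|+\int_0^T\|\nu^{(q+1)}\|\,dt\Big)\,h^{q+1},$$

*where $C_q$ depends only on $q$.*

The proof is in Appendix D. As usual for exponential integrators [9], the bound does not contain $\|L\|$, but it does contain derivatives of $\nu$. These can be large in an initial layer.

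## 4 Examples

### 4.1 The integrated Wiener process

Apply the EK1 with the IWP prior to

$$\dot x=0,\qquad \dot v_j=ax+g(t),\quad j=1,\dots,M,$$

with zero initial values, and take one step of size $h$. Under the prior with unit diffusion,

$$\operatorname{Var}(x(h)\mid\dot x(h))=\frac{h^{2q+1}}{4q^2(2q+1)(q!)^2},\qquad \operatorname{Var}\dot v_j(h)=\frac{h^{2q-1}}{(2q-1)((q-1)!)^2}.$$

The ratio of these variances is $c^2h^2$, where $c^2=(2q-1)/(4q^4(2q+1))$. The conditions $\dot v_j(h)-ax(h)=g(h)$ act as $M$ independent noisy measurements of $x(h)$. Therefore

$$\hat x(h)=-\frac{aMc^2h^2}{1+a^2Mc^2h^2}\;g(h).$$

With the weak coupling $a=1/(ch\sqrt M)$, we get $\hat x(h)=-\tfrac12ch\sqrt M\,g(h)$. The exact value is zero. So is the value returned by any Runge–Kutta method, or by the IOUP solver.

### 4.2 Other Gauss–Markov priors

The same failure occurs for Matérn priors and for an IOUP whose rate is any polynomial in $L$ other than $L$ itself.

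**Proposition 6 (Failure in the first step).** *In (6), let $B=I$ and let each $A_j(L)$ be a fixed real polynomial in $L$. Suppose that (7) fails. For all but finitely many real $\lambda$, the following holds for the system*

$$\dot x=0,\qquad\dot v_j=\lambda\,(v_j+M^{-1/2}x)+g(t),\quad j=1,\dots,M,$$

*with zero initial values. For every sufficiently small first step $h$, the filtering mean is $\hat x(h)=\chi(h)\sqrt M\,g(h)$, where $\chi(h)\neq0$ does not depend on $M$.*

The proof is in Appendix E. For $\lambda<0$ the flow of this system is non-expansive in the maximum norm. Step-wise calibration of a scalar diffusion does not help, since that scalar cancels in the first update.

## 5 Limitations

**Scope of the classification.** We assume exact, noise-free conditioning and a prior that is defined for every $L$ and independent of the grid. Solvers that replace $L$ by zero or by its diagonal are not classified, nor are those that approximate the covariance. The classification uses constant coefficients. For re-linearized (Rosenbrock-type) priors it therefore gives only a necessary condition.

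**Nature of the lower bound.** The bound is a worst case in the maximum norm, and $c_{\mathbb T}$ can be small. It is compatible with convergence in each fixed dimension. The grids in Theorem 2 need not be uniform or contain $T$. Proposition 6 covers every sufficiently fine grid, but for a smaller class of priors.

**Calibration.** Our results constrain the prior through its posterior mean. They leave $k$ and $\Gamma_L$ free, and they do not show that the posterior covariance is calibrated.

## 6 Conclusion

Among admissible Gaussian priors, exact conditioning on a linear ODE commutes with linear maps precisely for the priors of exponential type. Under isotropy, these are also the only priors with dimension-free maximum-norm error bounds. Within the Gauss–Markov class (6), the IOUP is the only equivariant extension of the IWP, up to its dispersion matrix. The probabilistic exponential integrator was introduced for stability, but its prior is already forced by requirements that make no reference to stiffness.

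---

# Appendix

## A Proof of Theorem 1: Classification

Let $\mathcal M_R$ be the set of real square matrices of size at most $R$ and spectral norm less than $R$. We prove necessity under the following weaker hypothesis, which is needed in Appendix B.

> **(E)** For every $R$, the weights are equivariant among matrices in $\mathcal M_R$ on all sufficiently fine grids.

### A.1 Auxiliary results

The first lemma is a real version of a standard argument in free function theory [8].

**Lemma A.1.** *Let $R\ge4$. Let $F$ be a continuous, size-preserving map on $\mathcal M_{R+1}$ such that $SL=L'S$ implies $SF(L)=F(L')S$. Then $F(L)=f(L)$ on $\mathcal M_R$, for a holomorphic function $f$ on $\{|\lambda|<R\}$ with real Taylor coefficients.*

*Proof.* The matrix $F([\lambda])$ commutes with $[\mathrm i]$, so it equals $[f(\lambda)]$ for some $f(\lambda)\in\mathbb C$. For $|\lambda|,|\mu|<R$, put

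$$J=\begin{pmatrix}[\lambda]&0\\ I&[\mu]\end{pmatrix}\in\mathcal M_{R+1},\qquad S_1=\begin{pmatrix}[\lambda-\mu]\\ I\end{pmatrix},\qquad S_2=\begin{pmatrix}0\\ I\end{pmatrix}.$$

Then $JS_1=S_1[\lambda]$ and $JS_2=S_2[\mu]$. Hence $F(J)(S_1-S_2)=S_1[f(\lambda)]-S_2[f(\mu)]$. The lower block of this identity is

$$F(J)_{21}\,[\lambda-\mu]=[f(\lambda)-f(\mu)].$$

Since $F$ is continuous, the complex difference quotient converges as $\mu\to\lambda$. Thus $f$ is holomorphic.

Now let $L\in\mathcal M_R$ and $Lx=\lambda x$ with $0\ne x\in\mathbb C^d$. The real-linear map $S:\mathbb C\to\mathbb R^d$, $S\zeta=\operatorname{Re}(\zeta x)$, satisfies $LS=S[\lambda]$. Therefore $F(L)S=S[f(\lambda)]$. Taking $L=\lambda\in\mathbb R$, $x=1$ and $\zeta=\mathrm i$ shows that $f$ is real on the real axis.

It follows that $F(L)S=Sf([\lambda])=f(L)S$. If $L$ is diagonalizable over $\mathbb C$, the ranges of these maps $S$ span $\mathbb R^d$, so $F(L)=f(L)$. Such matrices are dense, and both sides are continuous. ∎

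**Lemma A.2.** *Assume (A1), (A2) and (E). For all $s,t\in(0,T]$ there is an entire function $u_{s,t}$ with real Taylor coefficients such that*

$$K_L(s,t)K_L(t,t)^{-1}=u_{s,t}(L)\qquad\text{for every }L.$$

*Proof.* Fix $R\ge4$. Deleting one node at most doubles the width of a grid. Take a grid $\mathbb T$ from (A2) so fine that (E) applies on $\mathcal M_{R+1}$ to $\mathbb T$ and to every $\mathbb T\setminus\{t_i\}$. By Lemma A.1, the weights on these grids are holomorphic functions $w_j(L)$ and $w_j^{-i}(L)$ of $L\in\mathcal M_R$. Moreover, $w_j(0)\ne0$.

Let $P$ be the inverse of the block matrix $\mathbf K=[K_L(t_i,t_j)]$. The conditional mean of $z(t_i)$ given the other nodes is $\sum_{j\ne i}C_{ij}(L)z(t_j)$, where $C_{ij}=-P_{ii}^{-1}P_{ij}$. The tower property gives

$$w_j^{-i}(L)=w_j(L)+w_i(L)\,C_{ij}(L).\tag{8}$$

Define the meromorphic function $c_{ij}=(w_j^{-i}-w_j)/w_i$. By (8), $C_{ij}([\lambda])=[c_{ij}(\lambda)]$ away from the isolated zeros of $w_i$. The left side is continuous, so all singularities of $c_{ij}$ are removable. The matrix $w_i(L+\varepsilon I)$ is invertible for all small $\varepsilon\neq0$. Hence (8) and continuity give $C_{ij}(L)=c_{ij}(L)$ throughout $\mathcal M_R$.

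Let $a(\lambda)$ be the $n\times n$ matrix with ones on the diagonal and entries $-c_{ij}(\lambda)$ elsewhere. With $\Delta=\operatorname{diag}(P_{ii})$ we have

$$[a_{ij}(L)]_{i,j}=\Delta^{-1}P.$$

Taking $L=[\lambda]$ shows that $a(\lambda)$ is invertible, so $b=a^{-1}$ is holomorphic. Inverting the last display gives $[b_{ij}(L)]=\mathbf K\Delta$, that is, $K_L(t_i,t_j)=b_{ij}(L)P_{jj}^{-1}$. In particular $b_{jj}$ has no zeros, and

$$K_L(t_i,t_j)K_L(t_j,t_j)^{-1}=(b_{ij}/b_{jj})(L).$$

Thus $L\mapsto K_L(s,t)K_L(t,t)^{-1}$ is equivariant on $\mathcal M_R$ whenever $s,t\in\mathbb T$. The grid can be arbitrarily fine, so by (A1) this holds for all $s,t\in(0,T]$. Since $R$ was arbitrary, Lemma A.1 gives the claim. ∎

### A.2 Proof of Theorem 1

**Necessity.** Assume (E). Take a closed chain of times $s_0,s_1,\dots,s_l=s_0$ and let $L=[\lambda]$. The ordered product $\prod_{j<l}K_L(s_j,s_{j+1})K_L(s_{j+1},s_{j+1})^{-1}$ is similar to the product of the matrices

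$$K_L(s_j,s_j)^{-1/2}\,K_L(s_j,s_{j+1})\,K_L(s_{j+1},s_{j+1})^{-1/2}.$$

Each of these has spectral norm at most one, by Cauchy–Schwarz. The eigenvalue $\prod_ju_{s_j,s_{j+1}}(\lambda)$ of the first product therefore has modulus at most one for every $\lambda\in\mathbb C$. Liouville's theorem gives

$$\prod_{j<l}u_{s_j,s_{j+1}}(\lambda)=\prod_{j<l}u_{s_j,s_{j+1}}(0),\qquad\text{where }u_{s,t}(0)=\frac{k(s,t)}{k(t,t)}.\tag{9}$$

Apply (9) first with $l=2$. If $k(s,t)=0$, then for each $\lambda$ one of $K_{[\lambda]}(s,t)$ and $K_{[\lambda]}(t,s)$ vanishes. They are transposes of each other, so $u_{s,t}\equiv0$. If $k(s,t)\ne0$, then $u_{s,t}$ has no zeros. In that case we call $s$ and $t$ *adjacent*, and put $v_{s,t}=u_{s,t}/u_{s,t}(0)$.

The kernel $k$ is continuous and positive on the diagonal of $(0,T]^2$. Every $t$ is therefore adjacent to all nearby points. By connectedness, $t$ is joined to $T$ by a chain $t=s_0,\dots,s_l=T$ of adjacent points. Define

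$$m(t,\lambda)=\prod_{j<l}v_{s_j,s_{j+1}}(\lambda).$$

By (9), the product of $v$ around any closed chain is one. So $m$ does not depend on the chain, and $m(s,\lambda)=v_{s,t}(\lambda)m(t,\lambda)$ for adjacent $s,t$. This identity and (A1) show that $m$ is continuous. The other requirements of Definition 3 hold by construction.

For all $s,t$ and $L$, Lemma A.2 now gives

$$K_L(s,t)=k(s,t)\,m(s,L)\,\Gamma_L(t)\,m(t,L)^\top,\qquad\Gamma_L(t)=\frac{m(t,L)^{-1}K_L(t,t)\,m(t,L)^{-\top}}{k(t,t)}.$$

Each $\Gamma_L(t)$ is symmetric and positive definite. The identity $K_L(s,t)=K_L(t,s)^\top$ forces $\Gamma_L(s)=\Gamma_L(t)$ for adjacent points. Hence $\Gamma_L$ is constant, which is (3).

**Sufficiency.** Under (3), the matrix $[\ell_i(s)m(s,\lambda)/m(t_i,\lambda)]$ is the coefficient of $z(t_i)$ in $\mathbb E[z(s)\mid z(\mathbb T)]$ for $L=[\lambda]$. By (A1), it is bounded for $s\in(0,T]$ and $\lambda$ in a compact set. The scalar version of (4) therefore defines an entire function $w_i$. Cauchy's formula and Fubini's theorem give $W_i(L)=w_i(L)$. Finally, $SL=L'S$ implies $Sw_i(L)=w_i(L')S$, term by term in the power series. ∎

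## B Proof of Theorem 2 and Corollary 3: The dimension barrier

Isotropy implies

$$W_i(OLO^\top)=OW_i(L)O^\top,\qquad W_i(L\oplus L')=W_i(L)\oplus W_i(L').\tag{10}$$

### B.1 Auxiliary results

**Lemma B.1.** *If the solver on a grid is not feedback-free on $\{\|L\|_\infty\le\rho\}$, then $\mathcal E_d(\rho,\mathbb T)\ge c\sqrt d$ for some $c>0$ and all large $d$.*

*Proof.* There is a matrix $L=\begin{pmatrix}L_1&0\\L_{21}&L_2\end{pmatrix}$ with $\|L\|_\infty\le\rho$ for which some $W_i(L)$ has an upper right block $X\ne0$. Choose $e$ with $\|e\|_\infty=1$ and $Xe\neq0$. Choose a smooth scalar $\psi$ that vanishes near $0$ and at all nodes except $t_i$, with $\psi(t_i)\neq0$. Scale it so that its derivatives of orders $0,\dots,r$ are bounded by one. Consider

$$\dot x=L_1x,\qquad\dot v_j=M^{-1/2}L_{21}x+L_2v_j+\psi e,\quad j=1,\dots,M.$$

The system matrix has maximum norm at most $\rho$, and the exact solution has $x\equiv0$.

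Mix the blocks $v_j$ by an orthogonal $M\times M$ matrix with first row $M^{-1/2}(1,\dots,1)$. The system matrix becomes $L\oplus L_2\oplus\dots\oplus L_2$. The forcing becomes $\sqrt M\psi e$ in the first $v$-block and zero elsewhere. By (10),

$$\hat x(T)=\sqrt M\,\psi(t_i)\,Xe.\tag{11}$$

The dimension grows linearly in $M$. Intermediate dimensions are reached by appending equations with zero right-hand side. ∎

**Lemma B.2.** *If the solver on a grid is feedback-free on $\{\|L\|_\infty\le R\sqrt{2R}\}$, then it is equivariant on $\mathcal M_R$.*

*Proof.* Let $L,L'\in\mathcal M_R$ and $SL=L'S$. The graph $\{(x,Sx)\}$ is invariant under $L\oplus L'$. Choose an orthogonal $O$ that maps this graph onto the span of the last coordinate vectors. Then $O(L\oplus L')O^\top$ is block lower triangular. It has size at most $2R$ and spectral norm below $R$, so its maximum norm is at most $R\sqrt{2R}$.

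Its weights are thus block lower triangular. By (10), $W_i(L)\oplus W_i(L')$ leaves the graph invariant. This means $W_i(L')S=SW_i(L)$. ∎

### B.2 Proof of Theorem 2

**(a) implies (b) and (d).** Theorem 1 gives (b). By its proof, $W_i(L)=\sum_j\omega_{ij}L^j$ is an everywhere convergent power series whose coefficients do not depend on $d$. Hence $\|W_i(L)\|_\infty\le\sum_j|\omega_{ij}|\rho^j$. Also $\|y(T)\|_\infty\le Te^{\rho T}$. This gives (d).

**(b) implies (c).** Conjugate a block lower triangular $L$ by $\operatorname{diag}(I,\varepsilon I)$. The result converges as $\varepsilon\to0$, so its weights stay bounded. By (b), their upper right blocks are those of $W_i(L)$ divided by $\varepsilon$. These blocks must therefore vanish.

**(d) implies (c).** This is Lemma B.1.

**(c) implies (a), and the lower bound.** Statement (c) implies the following weaker statement:

> **(c′)** For every $\rho$, the solver is feedback-free on $\{\|L\|_\infty\le\rho\}$ on all sufficiently fine grids.

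By Lemma B.2, (c′) implies (E), and by Appendix A, (E) implies (a). If (a) fails, then (c′) fails for some $\rho$ on arbitrarily fine grids. Lemma B.1 applies to each of them. ∎

### B.3 Proof of Corollary 3

Suppose that the family is of exponential type. Let $y$ be its prior in dimension two, and put $c(s,t)=\mathbb E[y(s)^\top y(t)]$. By (A1), $c(t_*,t_*)>0$ for some $t_*$.

Identifying $\mathbb R^2$ with $\mathbb C$, we have $\operatorname{tr}K_{[\lambda]}(s,s)=\mathbb E|\dot y(s)-\lambda y(s)|^2$. This is $O(|\lambda|^2)$ at infinity. At $s=t_*$ it is positive, continuous, and asymptotic to $c(t_*,t_*)|\lambda|^2$. By (5) and Liouville's theorem, $m(s,\cdot)/m(t_*,\cdot)$ is constant for every $s$. The normalization of $m$ then gives $m=1$.

For real $\lambda$, taking traces in (3) yields

$$(\partial_s-\lambda)(\partial_t-\lambda)\,c(s,t)=k(s,t)\operatorname{tr}\Gamma_{[\lambda]}.$$

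Comparing powers of $\lambda$ gives $c=\alpha k$ and $(\partial_s+\partial_t)c=\alpha'k$, with constants $\alpha\ne0$ and $\alpha'$. Thus $V(t)=c(t,t)$ solves $\dot V=(\alpha'/\alpha)V$ with $V(0)=0$. This contradicts $V(t_*)>0$. The last assertion of the corollary follows from Theorem 2. ∎

## C Proof of Theorem 4: Gauss–Markov priors

Under (6), $z(t)=\int_0^tG_L(t-u)\,d\xi(u)$ with an entire impulse response $G_L$. Its Laplace transform and leading term are

$$\widehat G_L(\zeta)=(\zeta I-L)\,p_L(\zeta)^{-1}B(L),\qquad G_L(t)=\frac{t^{q-1}}{(q-1)!}B(L)+O(t^q).\tag{12}$$

The residual covariance is

$$K_L(s,t)=\int_0^{\min(s,t)}G_L(s-u)G_L(t-u)^\top du.\tag{13}$$

Below, $G_0$, $p_0$ and $B(0)$ refer to the scalar problem with $L=0$.

**Admissibility.** Continuity follows from (13). Suppose that $\sum_ic_i^\top z(t_i)=0$ almost surely, with $0=t_0<t_1<\dots<t_n$. The Itô isometry gives $c_n^\top G_L(t_n-u)=0$ for $u\in(t_{n-1},t_n)$. So $c_n=0$ by (12), and induction proves (A1).

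A smooth scalar $g$ that vanishes near $0$ can be written as $G_0*v$, with $v=B(0)^{-1}p_0(\tfrac d{dt})\int_0^\cdot g$. Cauchy–Schwarz and the Itô isometry give

$$\Big|g(s)-\sum_i\ell_i(s)g(t_i)\Big|\le\|v\|_{L^2}\,\operatorname{Var}\big(z(s)\mid z(\mathbb T)\big)^{1/2}.\tag{14}$$

Here $\|v\|_{L^2}\le C\max_{j\le q}\sup|g^{(j)}|$. The variance is at most $\mathbb E|z(s)-z(t_i)|^2$ for the nearest node $t_i$. It therefore tends to zero with the grid width, uniformly in $s$. Remark 1 now gives (A2).

**Sufficiency.** Under (7), equation (12) gives $G_L=G_0\,B(L)/B(0)$. So (3) holds with $m=1$. By (4), $\|\hat y(T)-y(T)\|_\infty$ is at most $Te^{\rho T}$ times the largest componentwise interpolation error of $g$. By (14), this tends to zero uniformly in $d$ when $r\ge q$.

**Necessity.** Assume (3). We first show that $m=1$. The formulas (13) for $s\ge t$ and for $s\le t$ both extend analytically in $s$. Their difference is

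$$\int_s^tG_L(s-u)G_L(t-u)^\top du=\frac{(-1)^q(s-t)^{2q-1}}{(2q-1)!}B(L)B(L)^\top+O(|s-t|^{2q}).$$

So $s\mapsto K_L(s,t)$ is smooth away from $t$ and of class $C^{2q-2}$. Its derivative of order $2q-1$ jumps at $s=t$ by $(-1)^qB(L)B(L)^\top$.

The function $m(\cdot,\lambda)$ is smooth on $(0,T)$. To see this near a given $s$, choose $t\ne s$ with $k(s,t)\ne0$ and solve (3) for $m(s,[\lambda])$. Comparing the jumps on both sides of (3), by Leibniz's rule, gives

$$B(L)B(L)^\top=B(0)^2\,m(t,L)\,\Gamma_L\,m(t,L)^\top .$$

Taking the trace at $L=[\lambda]$ shows that $|m(t,\lambda)|$ does not depend on $t$. It therefore equals $|m(T,\lambda)|=1$. Liouville's theorem and $m(t,0)=1$ give $m=1$.

Thus $K_L=k\,\Gamma_L$. By (13),

$$K_L(s+\varepsilon,t+\varepsilon)-K_L(s,t)=\int_0^\varepsilon G_L(s+u)G_L(t+u)^\top du.$$

Hence $G_L(s)G_L(t)^\top=G_0(s)G_0(t)\Gamma_L$. Divide by $t^{q-1}$ and let $t\to0$. This shows that $G_L(s)$ is $G_0(s)$ times a constant matrix, which must be $B(L)/B(0)$ by (12). The identity extends to all $s$ by analyticity. Taking Laplace transforms gives

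$$\zeta\,p_L(\zeta)=p_0(\zeta)\,(\zeta I-L).\tag{15}$$

Setting $\zeta=0$ with $L\ne0$ gives $p_0(0)=0$. So $p_0(\zeta)=\zeta\pi(\zeta)$, and (7) follows. If $p_0=\zeta^{q+1}$, then $\pi=\zeta^q$, which is the IOUP. ∎

## D Proof of Theorem 5: Convergence

Throughout this appendix, $C$ denotes constants that depend only on $q$.

### D.1 The solver as an interpolation scheme

Under the IOUP prior, $z^{(q-1)}=y^{(q)}-Ly^{(q-1)}$ has zero drift. So $z$ is a $(q-1)$-times integrated Wiener process. By exact initialization, its mean is the Taylor polynomial $\tau$ of $\nu$ at $0$ of degree $q-1$. Up to the diffusion, its kernel is

$$k(s,t)=\int_0^T\phi_s(u)\phi_t(u)\,du,\qquad\phi_t(u)=\frac{(t-u)_+^{q-1}}{(q-1)!}.$$

The EKL update conditions on $z(t_i)=N(\tilde y_i,t_i)$, where $\tilde y_i$ is the predicted mean. Let $I_nf=\sum_{i\le n}\ell_{n,i}f(t_i)$ denote interpolation with the kernel $k$ on $t_1,\dots,t_n$. After $n$ steps, the posterior means are

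$$\hat z_n=\tau+\sum_{i=1}^n\ell_{n,i}\big(N(\tilde y_i,t_i)-\tau(t_i)\big),\qquad\hat y_n(t)=e^{tL}y_0+\int_0^te^{(t-s)L}\hat z_n(s)\,ds.\tag{16}$$

The filtering mean is $\hat y_n(t_n)$, the next prediction is $\tilde y_{n+1}=\hat y_n(t_{n+1})$, and the smoothing mean is $\hat y_{T/h}$.

### D.2 Auxiliary results

Write $J_n=[0,\min(t_{n+1},T)]$ and $V_n=\operatorname{span}\{\phi_{t_1},\dots,\phi_{t_n}\}$. Put $t_j=jh$ for all integers $j$, and define

$$\beta_i=h^{1-q}\sum_{j=0}^q(-1)^j\binom qj\phi_{t_{i-j}}.$$

These are the cardinal B-splines of order $q$. They are non-negative, supported in $[t_{i-q},t_i]$, and sum to one. The $q$ of them that are non-zero on a given grid cell are linearly independent there. On $(0,T]$, the functions $\beta_1,\dots,\beta_n$ form a basis of $V_n$.

The next lemma uses the classic band matrix argument for spline projections [6].

**Lemma D.1.** *Let $f\in C^q([0,T];\mathbb R^d)$ with $f^{(j)}(0)=0$ for $j<q$. Then*

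$$\|f-I_nf\|_{L^1(J_n)}\le Ch^q\inf_{v\in V_n^d}\|f^{(q)}-v\|_{L^1(J_n)}.$$

*Proof.* We have $f(t)=\int\phi_tf^{(q)}$. The same representation holds for $I_nf$, and $(I_nf)^{(q)}\in V_n^d$. The interpolation conditions therefore say that $(I_nf)^{(q)}=\Pi_nf^{(q)}$, where $\Pi_n$ is the componentwise $L^2$-projection onto $V_n$.

Let $H_{ij}=h^{-1}\int_0^T\beta_i\beta_j$ for $1\le i,j\le n$. Each $\beta_i$ is non-zero on at least one and at most $q$ cells of $[0,t_n]$. Summing over cells and using linear independence on each, we find that the spectrum of $H$ lies in an interval $[c_1,c_2]\subset(0,\infty)$ that depends only on $q$.

The matrix $H$ is banded, and $H^{-1}=c_2^{-1}\sum_{l\ge0}(I-H/c_2)^l$. The terms with $lq<|i-j|$ have zero $(i,j)$ entry. Hence $|(H^{-1})_{ij}|\le C\gamma^{|i-j|}$ for some $\gamma=\gamma(q)<1$.

The projection $\Pi_n$ has the scalar kernel $h^{-1}\sum_{i,j}\beta_i(s)(H^{-1})_{ij}\beta_j(u)$. Its absolute integral in $s$ is at most $C$, uniformly in $u$. So $\Pi_n$ has norm at most $C$ on $L^1$, for any norm on $\mathbb R^d$. For $e=f-I_nf$, this gives

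$$\|e^{(q)}\|_{L^1(J_n)}\le C\inf_{v\in V_n^d}\|f^{(q)}-v\|_{L^1(J_n)}.$$

Extend $e$ by zero to negative times. Then $e^{(q-1)}$ is absolutely continuous, and $e(t_j)=0$ for all $j\le n$. Let $s\in[t_j,t_{j+1}]\subset J_n$, and compose $e$ with any linear functional of norm one. By Rolle's theorem, each derivative of order below $q$ of this scalar function has a zero in $[t_{j-q+1},t_{j+1}]$. Integrating from these zeros gives

$$\|e(s)\|\le(qh)^{q-1}\int_{t_{j-q+1}}^{t_{j+1}}\|e^{(q)}\|.$$

Integrating in $s$ and summing over $j$ completes the proof. ∎

### D.3 Proof of Theorem 5

Let $A_\nu=\max\|\nu^{(q)}\|+\int_0^T\|\nu^{(q+1)}\|$.

**Stability.** Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$, and let $f(t)=\psi((t-t_i)/h)$. Then $I_nf=\ell_{n,i}$. Lemma D.1 with $v=0$ gives $\|\ell_{n,i}\|_{L^1(J_n)}\le Ch$.

**Consistency.** Take $f=\nu-\tau$ and $v=\sum_{i=1}^n\nu^{(q)}(t_i)\beta_i$. For almost every $u\in(0,t_{n-q+1})$ we have $\sum_{i=1}^n\beta_i(u)=1$, and therefore

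$$\|\nu^{(q)}(u)-v(u)\|\le\int_u^{\min(u+qh,T)}\|\nu^{(q+1)}\|.$$

The rest of $J_n$ has length at most $qh$, and there the difference is at most $2\max\|\nu^{(q)}\|$. So $\|f^{(q)}-v\|_{L^1(J_n)}\le2qhA_\nu$. Lemma D.1 gives $\|f-I_nf\|_{L^1(J_n)}\le CA_\nu h^{q+1}$.

**Error recursion.** Put $\varepsilon_n=\sup_{J_n}\|\hat y_n-y\|$, so that $\|\tilde y_i-y(t_i)\|\le\varepsilon_{i-1}$. By (16),

$$\hat z_n-\nu=-(f-I_nf)+\sum_{i=1}^n\ell_{n,i}\big(N(\tilde y_i,t_i)-N(y(t_i),t_i)\big).$$

The exact solution satisfies the second formula in (16) with $\nu$ in place of $\hat z_n$. Subtracting gives

$$\varepsilon_n\le C\Theta\Big(A_\nu h^{q+1}+\Lambda h\sum_{i=0}^{n-1}\varepsilon_i\Big).$$

By induction, $\varepsilon_n\le C\Theta A_\nu h^{q+1}(1+C\Theta\Lambda h)^n$. Since $nh\le T$, this is the claimed bound. ∎

## E Proof of Proposition 6: Failure in the first step

The family is isotropic. By the rotation leading to (11), with final time $h$ and grid $\{h\}$, it suffices to treat $M=1$. The impulse response $G_L(t)$ is an entire function of $L$. In terms of the scalar impulse responses,

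$$L=\begin{pmatrix}0&0\\\lambda&\lambda\end{pmatrix},\qquad G_L=\begin{pmatrix}G_0&0\\G_\lambda-G_0&G_\lambda\end{pmatrix}.$$

The equality $G_\lambda=G_0$ is equivalent to (15) at $L=\lambda$, which is a polynomial condition in $\lambda$. If it held for infinitely many $\lambda$, it would hold identically and imply (7). For all but finitely many $\lambda$, we therefore have

$$G_\lambda(t)-G_0(t)=c\,t^j(1+O(t)),\qquad c\ne0.$$

Here $j\ge q$, since the leading terms in (12) agree.

The coefficient $\chi(h)$ of $z_2(h)$ in $\mathbb E[x(h)\mid z(h)]$ is a positive multiple of

$$\operatorname{Cov}\big(x(h),z_2(h)\mid z_1(h)\big)=\int_0^h(F-\alpha G_0)(G_\lambda-G_0)\,dt.$$

In this formula,

$$F(t)=\int_0^tG_0=\frac{t^q}{q!}(1+O(t)),\qquad\alpha=\frac{\int_0^hFG_0}{\int_0^hG_0^2}=\frac{2q-1}{2q^2}\,h\,(1+O(h)).$$

Up to a remainder $O(h^{q+j+2})$, the covariance equals

$$\frac{c\,h^{q+j+1}}{q!}\left(\frac1{q+j+1}-\frac{2q-1}{2q(q+j)}\right)=\frac{c\,(j-q+1)\,h^{q+j+1}}{2q\,(q+j)(q+j+1)\,q!}.$$

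Since $j\ge q$, this term is non-zero. Hence $\chi(h)\ne0$ for all sufficiently small $h$. ∎
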